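# Private DNA Sequencing under Collusion: A Cubic Law for the Optimal Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A genetic marker can be hidden from a sequencing laboratory by mixing one's DNA with that of $K$ other people. Mazooji, Dong and Shomorony showed that the mixing proportions strongly affect how much information leaks. We study their noiseless, single-marker model when the laboratory sees the proportions and then learns all but $k$ of the added genotypes, choosing which ones. Fix the minor allele frequency $p\in(0,1/2]$. For $(K^2\ln K)^{1/3}\ll k\ll K$, we prove that the smallest achievable mutual information is
$$\exp\Big(-(1+o(1))\,\frac{\pi^2}{3}\,p(1-p)\,\frac{k^3}{K^2}\Big).$$
Random proportions attain this exponent when the user's own share is highly divisible. Proportions that are integer multiples of her share attain only a vanishing fraction of it. We also locate, within a factor of two, the point at which unequal proportions start to help. For large $K$ and $k_*=(K^2\ln K/(p(1-p)))^{1/3}$, equal proportions are exactly optimal when $k\le 0.4k_*$ and suboptimal by a polynomial factor when $k\ge 0.75k_*$.

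## I. Introduction

A laboratory that sequences a person's DNA sees her genetic markers before she does. Encrypting the results cannot prevent this, so any protection has to be applied to the physical sample. Gholami, Maddah-Ali and Motahari [2], [3] proposed mixing the sample with DNA from *noise individuals*, whose contribution the user can later subtract.

Mazooji, Dong and Shomorony [1] asked for the best mixing proportions. In their model, Alice's marker $X$ and the noise markers $Z_1,\dots,Z_K$ are i.i.d. $\mathrm{Ber}(p)$, and the laboratory observes
$$Y=\alpha_0X+\sum_{i=1}^K\alpha_iZ_i .$$
Equal proportions give $I(X;Y)$ of order $1/K$. Unequal proportions can do far better: at $p=1/2$, the binary scheme $\alpha=(1,1,2,4,\dots,2^{K-1})$ leaks $2^{-K}$ bits. The main result of [1] is a lower bound, obtained from geometric noise, that decays like $(1-p)^K$. A greedy scheme is shown numerically to come close to it.

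These gains require the noise genotypes to stay secret. But the noise individuals know their genotypes because they have been sequenced before, and some may cooperate with the laboratory. One such person defeats the binary scheme, since the parity of $Y-Z_1$ is $X$.

We determine how much of the gain can survive. Suppose that only a set $J$ of $k$ noise individuals remains *honest*, and that Alice does not know which set it is. The best guarantee available to her is
$$L(K,k)=\inf_{\alpha>0}\ \max_{J\subseteq[K],\,|J|=k}\ I\big(X;\,Y,(Z_i)_{i\notin J}\big). \tag{1}$$
The problem of [1] is the case $k=K$. Equal proportions give $L(K,k)=O(1/k)$, while the geometric bound leaves room for leakage exponentially small in $k$.

We show that the relevant quantity is $k^3/K^2$. For fixed $p$ and large $K$, no scheme improves on equal proportions until $k$ is of order $(K^2\ln K)^{1/3}$. Beyond that point the leakage is $\exp(-\Theta(k^3/K^2))$. We find the constant in the exponent when $(K^2\ln K)^{1/3}\ll k\ll K$.

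## II. Problem Setting and Preliminaries

Fix $p\in(0,1/2]$ and put $q=1-p$. The laboratory knows $\alpha$ and can subtract the genotypes it has learned. The mutual information in (1) therefore equals
$$I_J=I(X;Y_J),\qquad Y_J=\alpha_0X+\sum_{i\in J}\alpha_iZ_i .$$
We write $L_\alpha(k)=\max_{|J|=k}I_J$. Enlarging $J$ adds independent noise, so $L(K,k)$ is non-increasing in $k$.

We may take the *weights* $\alpha_0,\dots,\alpha_K$ to be positive integers. Indeed, the numbers $I_J$ depend only on which relations $\sum_i\epsilon_i\alpha_i=0$ with $\epsilon_i\in\{-1,0,1\}$ hold. The relations that hold define a rational subspace. A rational point of this subspace close to $\alpha$ satisfies exactly the same relations, and we can clear its denominators. This reduction does not allow us to assume that $\alpha_0=1$.

The binary divergence satisfies $2(a-p)^2\le d(a\|p)\le (a-p)^2/(pq)$. Hence
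$$2\operatorname{Var}(\mathbb E[X|Y_J])\le I_J\le \frac{\operatorname{Var}(\mathbb E[X|Y_J])}{pq}. \tag{2}$$
We use (2) in three ways.

First, the *uniform scheme* $\alpha=(1,\dots,1)$ leaks $U_k=I(X;X+B_k)$, where $B_k\sim\mathrm{Bin}(k,p)$. Here $\mathbb E[X|Y_J]=Y_J/(k+1)$, so
$$\frac{2pq}{k+1}\le U_k\le\frac1{k+1}. \tag{3}$$

Second, let $f$ be the pmf of the noise $Y_J-\alpha_0X$. Bayes' rule gives
$$I_J\le pq\sum_x\frac{(f(x)-f(x-\alpha_0))^2}{qf(x)+pf(x-\alpha_0)}\le\sum_x\frac{(f(x)-f(x-\alpha_0))^2}{f(x)+f(x-\alpha_0)}, \tag{4}$$
with $0/0=0$.

Third, Cauchy–Schwarz gives $|\mathbb E[(X-p)z^{Y_J}]|^2\le\operatorname{Var}(\mathbb E[X|Y_J])\,\mathbb E|z|^{2Y_J}$. So for every complex $z$ with $|z|\le1$,
$$I_J\ge 2p^2q^2\,|1-z^{\alpha_0}|^2\prod_{i\in J}\frac{|q+pz^{\alpha_i}|^2}{q+p|z|^{2\alpha_i}}. \tag{5}$$
Write $e(x)=e^{2\pi \mathrm ix}$, and let $\|x\|$ be the distance from $x$ to the nearest integer. We have $|q+pe(x)|^2=1-4pq\sin^2\pi x$, and $1-y\ge e^{-y-y^2}$ for $0\le y\le1/2$. Thus, if $\|\alpha_i\theta\|\le s\le1/4$ for all $i\in J$, taking $z=e(\theta)$ in (5) yields
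$$I_J\ge 32p^2q^2\,\|\alpha_0\theta\|^2\exp\Big(-(1+10s^2)\,4\pi^2pq\sum_{i\in J}\|\alpha_i\theta\|^2\Big). \tag{6}$$

**Notation:** Information is measured in nats, and $[K]=\{1,\dots,K\}$. Frequencies $\theta$ lie in $\mathbb R/\mathbb Z$. Constants may depend on $p$. We set
$$\beta=\frac kK,\qquad u=k\beta^2=\frac{k^3}{K^2},\qquad \Lambda=\frac{\pi^2}{3}pq\,u,\qquad k_*=\Big(\frac{K^2\ln K}{pq}\Big)^{1/3}.$$
Note that $\Lambda<u$.

## III. Main Results

Our main result determines the optimal exponent.

**Theorem 1.** *Fix $p\in(0,1/2]$. Let $K\to\infty$ with $k/K\to0$ and $k/k_*\to\infty$. Then*
$$L(K,k)=\exp\Big(-(1+o(1))\frac{\pi^2}{3}p(1-p)\frac{k^3}{K^2}\Big).$$

The exponent has a simple interpretation. If the points $\alpha_i\theta$ are evenly spread modulo 1, the laboratory leaves honest the $k$ individuals whose points are nearest to zero. These points fill $[-\beta/2,\beta/2]$, so their squares sum to about $k\beta^2/12$, and (6) gives the exponent $\Lambda$. The theorem says that no arithmetic structure in the weights improves on this exponent, and that suitable weights admit no substantially better attack.

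The next result describes when unequal proportions help.

**Theorem 2.** *For every $p\in(0,1/2]$ there are $K_0,c,C>0$ such that the following hold for $K\ge K_0$.*

*(a) If $1\le k\le0.4k_*$, then $L(K,k)=U_k$.*

*(b) If $0.75k_*\le k\le K$, then $L(K,k)\le K^{-1/30}U_k$ and $e^{-Ck^3/K^2}\le L(K,k)\le e^{-ck^3/K^2}$.*

The uniform, binary, linear, binary-linear-uniform and greedy schemes of [1] all have $\alpha_0=1$ and integer weights. No scheme of that form attains the exponent of Theorem 1.

**Theorem 3.** *Under the assumptions of Theorem 1, if every $\alpha_i$ is an integer multiple of $\alpha_0$, then $L_\alpha(k)\ge\exp(-o(k^3/K^2))$.*

Finally, we consider smaller coalitions. Applied to the honest individuals, [1, Theorem 2] gives $L(K,k)\ge I(X;X+G)$, where $G$ is geometric with $\Pr(G=0)=q^k$. The calculation in (4) shows that $I(X;X+G)\le2q^k$.

**Theorem 4.** *For $p\in(0,1/2]$ and $1\le k\le K$, let $m=\lfloor\min(k,K-k)/8\rfloor$. Then*
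$$L(K,k)\ge\tfrac12p^2q^{k+2}\exp\Big(\frac{p\,m^2}{15000\,k}\Big).$$

The geometric bound is therefore exponentially loose whenever a fixed fraction in $(0,1)$ of the noise individuals collude. Theorems 3 and 4 are proved in Appendices A and B.

## IV. Connection to Prior Work

The closest work is [1], from which we take the model and the privacy metric. It proves that, without collusion, the uniform scheme is optimal for fixed $K$ and sufficiently small $p$. Theorem 2(a) gives a different reason to mix equally, valid for each fixed $p$. Collusion with the laboratory is mentioned in [1], in connection with computing the total noise securely, but its effect on the best proportions is not analyzed. The schemes of [2] and [3] use equal proportions and powers of two, respectively. We know of no earlier study of (1).

Coalitions that subtract their own noise are standard in distributed differential privacy [4], [5]. The usual remedy is to add identically distributed noise shares, which corresponds to the uniform scheme. Our adversary also resembles an oblivious bit-fixing source [6]. For such sources, Kamp and Zuckerman [7] extract randomness by summing the bits modulo an integer. In (1), the whole integer sum is public.

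Several of our tools are classical. Inequality (5) is a covariance bound in the style of Chapman and Robbins [8]. Bounding overlaps through greatest common divisors is familiar from metric Diophantine approximation [9]. That random sets have small Fourier coefficients is well known [10], and estimating characteristic functions through their level sets goes back to Halász [11]. Our separate treatment of degenerate honest sets is analogous to the treatment of almost-divisors in dense subset-sum problems [12].

## V. Proof of Theorem 1

We prove the following two bounds.

**Proposition 5.** *For every $\epsilon>0$ there are $C,\beta_0>0$ such that $L(K,k)\ge\beta^Ce^{-(1+\epsilon)\Lambda}$ whenever $\beta\le\beta_0$.*

**Proposition 6.** *For every $\epsilon\in(0,1)$ there is $\beta_0>0$ such that $L(K,k)\le\beta^{-2}e^{-(1-\epsilon)\Lambda}$ whenever $\beta\le\beta_0$ and $\Lambda\ge\ln K$.*

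In Theorem 1 we have $\ln(1/\beta)\le\ln K=o(\Lambda)$, so the theorem follows from them.

### A. The Lower Bound

Proposition 5 follows from (6) and the next lemma, with $\delta$ small in terms of $\epsilon$.

**Lemma 7.** *Let $\beta\le\delta\le1/200$. For all positive integers $\alpha_0,\dots,\alpha_K$, there are a frequency $\theta$ and a set $J$ of size $k$ such that*
$$\|\alpha_0\theta\|\ge\beta^{C(\delta)},\qquad\max_{i\in J}\|\alpha_i\theta\|\le\beta,\qquad\sum_{i\in J}\|\alpha_i\theta\|^2\le\Big(\frac1{12}+8\sqrt\delta\Big)u .$$

*Proof.* Call $\mathcal C\subseteq[K]$ a *cluster* with *base* $g\in\mathbb N$ if its weights can be written as $\alpha_j=a_jg/b_j$, with positive integers satisfying
$$a_j\le\frac1{\delta\beta},\qquad b_j\le\frac\delta\beta,\qquad b_j\mid g,\qquad\sum_{j\in\mathcal C}\frac1{b_j}\ge\delta^3k .$$
The last sum is the *yield* of the cluster. Remove disjoint clusters one at a time, until their total yield reaches $2k$ or no cluster remains.

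*Case 1: the total yield reaches $2k$.* We have removed $d\le2\delta^{-3}+1$ clusters. Let $h=\lceil4/(\delta\beta^2)\rceil$, and let $\theta_1,\theta_2$ be independent and uniform on $[0,1)$. Let $\mathcal E$ be the event that
$$\lfloor hg\theta_1\rfloor\equiv\lfloor hg\theta_2\rfloor\pmod h$$
for each of the $d$ bases $g$. Two i.i.d. variables with at most $n$ possible values agree with probability at least $1/n$. Hence $\Pr(\mathcal E)\ge h^{-d}$.

Take $j$ in a cluster with base $g$, and condition on $\mathcal E$ and on the $d$ common residues. The residues of $\lfloor hg\theta_1\rfloor$ and $\lfloor hg\theta_2\rfloor$ modulo $hb_j$ are then i.i.d. with at most $b_j$ possible values. So they agree with probability at least $1/b_j$. When they agree, $\theta=\theta_1-\theta_2$ satisfies $\|g\theta/b_j\|\le1/h$, and therefore
$$\|\alpha_j\theta\|\le a_j/h\le\beta/4 .$$

Given $\mathcal E$, the number of $j\in[K]$ with $\|\alpha_j\theta\|\le\beta/4$ thus has mean at least $2k$. As this number is at most $K$, it is at least $k$ with conditional probability at least $\beta$. The unconditional probability is at least $\beta h^{-d}$.

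Since $\alpha_0\theta$ is uniform modulo 1, some such outcome also has $\|\alpha_0\theta\|\ge\beta h^{-d}/3\ge\beta^{C(\delta)}$. Let $J$ consist of $k$ indices with $\|\alpha_j\theta\|\le\beta/4$. The sum of squares is then at most $u/16$.

*Case 2: no cluster remains, and the total yield is less than $2k$.* We have removed at most $2k\delta/\beta=2\delta K$ indices. Let $R$ be the set of remaining ones. For $i,j\in R$ with $\alpha_j\le\alpha_i$, put $b_{ij}=\alpha_i/\gcd(\alpha_i,\alpha_j)$. We claim that, for each $i\in R$,
$$\sum_{j\in R:\ \alpha_j\le\alpha_i}\frac1{b_{ij}}\le3\delta k. \tag{7}$$
Split the sum into three parts.

- The terms with $b_{ij}\le\delta/\beta$ contribute less than $\delta^3k$. Otherwise their indices would form a cluster with base $\alpha_i$.
- Each value $b\in(\delta/\beta,1/(\delta\beta)]$ occurs fewer than $\delta^3k$ times. Otherwise we would have a cluster with base $\alpha_i/b$ and all $b_j=1$. These terms contribute at most $\frac1{\delta\beta}\cdot\delta^3k\cdot\frac\beta\delta=\delta k$.
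- The other terms contribute at most $K\delta\beta=\delta k$.

This proves (7).

Now let $\theta$ be uniform, and for $s\le\beta$ put $n(s)=\#\{i\in R:\|\alpha_i\theta\|\le s\}$. Its mean is $2s|R|$. Given $\alpha_i\theta$ modulo 1, the point $\alpha_j\theta$ is uniform on $b_{ij}$ equally spaced points. So the indicators for $i$ and $j$ have covariance at most $2s/b_{ij}$, and (7) gives
$$\operatorname{Var}n(s)\le2K\cdot2s\cdot3\delta k\le12\delta k^2 .$$
By Chebyshev's inequality, $\Pr(n(\beta)<k)\le12\delta/(1-4\delta)^2<1/8$.

If $n(\beta)\ge k$, let $J\subseteq R$ index the $k$ smallest values of $\|\alpha_i\theta\|$. Then
$$\sum_{i\in J}\|\alpha_i\theta\|^2=\int_0^\beta2s\,(k-n(s))_+\,ds\le\frac{k^3}{12|R|^2}+\int_0^\beta2s\,|n(s)-\mathbb En(s)|\,ds .$$
The first term on the right is at most $u/(12(1-2\delta)^2)\le(1/12+\sqrt\delta)u$. The second has mean at most $\sqrt{12\delta}\,u$, so it exceeds $7\sqrt\delta\,u$ with probability at most $1/2$. Finally, $\Pr(\|\alpha_0\theta\|<1/8)=1/4$. The three failure probabilities sum to less than 1. ∎

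### B. A Random Scheme

We turn to Proposition 6. In the rest of this section, $o(\cdot)$ refers to $\beta\to0$, uniformly over $K,k$ with $\Lambda\ge\ln K$ and over honest sets $J$. In this limit $u\ge\ln K\ge\ln(1/\beta)\to\infty$. Define
$$\omega=\min(u,1/\beta),\qquad Q=\lceil\omega^{1/8}/\beta\rceil,\qquad N=\lceil e^{\beta k/\sqrt\omega}\rceil,\qquad M=\operatorname{lcm}(1,\dots,Q)^2 .$$
The scheme sets $\alpha_0=M$ and draws $\alpha_1,\dots,\alpha_K$ independently and uniformly from $[N]$. The laboratory can make all honest weights divisible by a small integer, which is why $M$ must be divisible by every such integer.

Chebyshev's estimate gives $\ln M=O(Q)$. Since $\max(u,1/\beta)=\beta k/\omega$ and $\omega\to\infty$,
$$K,\ Q,\ M,\ e^u=N^{o(1)},\qquad N=e^{o(k)}. \tag{8}$$

Let $A(\theta)=\frac1K\sum_{i=1}^Ke(\alpha_i\theta)$, with mean $D(\theta)=\frac1N\sum_{n=1}^Ne(n\theta)$. With probability at least $1-4N^{-5/2}$,
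$$\sup_\theta|A(\theta)-D(\theta)|\le\eta:=6\sqrt{(\ln N)/K}=O(\beta\omega^{-1/4}). \tag{9}$$
To see this, apply Hoeffding's inequality with deviation $3\sqrt{(\ln N)/K}$ to the real and imaginary parts at $N^2$ equally spaced frequencies. Then use that $A$ and $D$ are $2\pi N$-Lipschitz.

Fix weights satisfying (9). Summing the geometric series gives $|D(\theta)|\le1/(2N\|\theta\|)$ and $\operatorname{Re}D(\theta)\le1/(2N|\sin\pi\theta|)$. Hence, for small $\beta$,
$$|A(\theta)|\le2\eta\ \text{ if }\|\theta\|\ge N^{-3/4},\qquad\operatorname{Re}A(\theta)\le\tfrac13+\eta\ \text{ if }\|\theta\|\ge\tfrac1{2N}. \tag{10}$$

Fix any $J$ of size $k$, and put
$$E(\theta)=\sum_{i\in J}\sin^2(\pi\alpha_i\theta),\qquad E_0=\frac{\pi^2u}{12},\qquad\sigma^2=\sum_{i\in J}\alpha_i^2\le kN^2 .$$
Thus $\Lambda=4pqE_0$. We use three terms.

- A frequency $\theta$ is *resonant* if $\|b\theta\|<N^{-3/4}$ for some $b\in[Q]$.
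- A frequency $\theta$ is *exposed* if $\|M\theta\|>N^{-2/3}$.
- The set $J$ is *degenerate* if some resonant $\theta_1$ has $\|\theta_1\|\ge1/(2N)$ and $E(\theta_1)\le\beta k$.

If $\theta$ is exposed and $\theta_1$ is resonant, then
$$\|m\theta\pm\theta_1\|\ge N^{-3/4}\qquad(1\le|m|\le Q). \tag{11}$$
Otherwise $\|bm\theta\|<(Q+1)N^{-3/4}$ for some $b\in[Q]$. As $bm\mid M$, (8) would then give $\|M\theta\|\le N^{-2/3}$. Taking $\theta_1=0$ in (11) shows that exposed frequencies are not resonant.

**Lemma 8.** *(a) Every non-resonant $\theta$ has $E(\theta)\ge(1-o(1))E_0$.*

*(b) If $J$ is degenerate, every exposed $\theta$ has $E(\theta)\ge(9/4-o(1))E_0$.*

*Proof.* Let $0<s\le\beta$. Selberg's majorant [13, Ch. 1] is a real trigonometric polynomial $\psi$ of degree at most $Q$, with $\psi\ge\mathbf 1_{[-s,s]}$ on $\mathbb R/\mathbb Z$ and $\hat\psi(0)=2s+1/(Q+1)$. Since $\psi\ge0$, all its coefficients satisfy $|\hat\psi(m)|\le\hat\psi(0)\le3\beta$.

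Let $n(s)=\#\{i\in J:\|\alpha_i\theta\|\le s\}$. In (a), (10) gives
$$n(s)\le K\sum_{|m|\le Q}\hat\psi(m)A(m\theta)\le2sK+\frac KQ+12kQ\eta=2sK+o(k).$$
In (b), let $\theta_1$ witness degeneracy. Inserting $\sin^2(\pi\alpha_i\theta_1)+\cos^2(\pi\alpha_i\theta_1)=1$ into the count gives
$$\begin{aligned}n(s)&\le E(\theta_1)+\sum_{i=1}^K\cos^2(\pi\alpha_i\theta_1)\,\psi(\alpha_i\theta)\\&=E(\theta_1)+\frac K4\sum_{|m|\le Q}\hat\psi(m)\big[2A(m\theta)+A(m\theta+\theta_1)+A(m\theta-\theta_1)\big].\end{aligned}$$
By (10) and (11), the terms with $m\ne0$ contribute $o(k)$. The term $m=0$ contributes at most $\frac23\cdot2sK+o(k)$, and $E(\theta_1)=o(k)$.

Thus $n(s)\le2\gamma sK+o(k)$ uniformly in $s$ and $\theta$, with $\gamma=1$ in (a) and $\gamma=2/3$ in (b). Consequently
$$\sum_{i\in J}\min(\|\alpha_i\theta\|,\beta)^2=\int_0^\beta2s(k-n(s))\,ds\ge\int_0^{\beta/(2\gamma)}2s(k-2\gamma sK)\,ds-o(u)=\frac u{12\gamma^2}-o(u).$$
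Both claims follow from $\sin^2\pi x\ge(1-o(1))\pi^2\min(\|x\|,\beta)^2$. ∎

We also need to know that $E$ is small on only a small set of frequencies.

**Lemma 9.** *Uniformly for $1\le t_0\le2u$ and $pq/2\le v\le1/4$,*
$$\int_{\{E\ge t_0\}}e^{-2vE(\theta)}\,d\theta\le\frac1{\beta\sigma}\,e^{-2vt_0+o(u)} .$$

*Proof.* Let $\theta_1,\dots,\theta_n$ have pairwise distances at least $1/(2N)$ and satisfy $E(\theta_j)\le k/4$. Then $\sum_{i\in J}\cos2\pi\alpha_i\theta_j\ge k/2$ for each $j$. By Cauchy–Schwarz,
$$(nk/2)^2\le k\sum_{i=1}^K\Big|\sum_je(\alpha_i\theta_j)\Big|^2=kK\sum_{j,l}A(\theta_j-\theta_l)\le kKn\,(3+2\ln n+n\eta).$$
The last step uses (9) and the fact that the $r$th neighbor on either side of $\theta_j$ contributes at most $1/r$ to $\sum_l|D(\theta_j-\theta_l)|$. Hence $n\beta/4\le3+2\ln n+n\eta$. Since $\eta=o(\beta)$, we get $n=O(\beta^{-1}\ln(1/\beta))=O(u/\beta)$.

For $t\le k/4$, choose a maximal set of such points within $\{E\le t\}$. Every $\theta$ in this level set satisfies $\|\theta-\theta_j\|<1/(2N)$ for some $j$. The function $\sqrt E$ is even and subadditive, and all honest weights are at most $N$. Therefore
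$$4\sigma^2\|\theta-\theta_j\|^2\le E(\theta-\theta_j)\le4t .$$
So $\{E\le t\}$ has measure $O(u\sqrt t/(\beta\sigma))$. The integral in the lemma is thus at most
$$O\Big(\frac u{\beta\sigma}\Big)\int_{t_0}^\infty\sqrt t\,e^{-2vt}\,dt+e^{-vk/2}=O\Big(\frac{u^{3/2}}{\beta\sigma}\Big)e^{-2vt_0}+e^{-vk/2}.$$
The last term is negligible because $\sigma=e^{o(k)}$ and $t_0=o(k)$. ∎

### C. Proof of Proposition 6

Let $S=\sum_{i\in J}\alpha_iZ_i$ have pmf $f$, and let $W=\{x\in\mathbb Z:|x-\mathbb ES|\le2\sigma\sqrt u\}$.

The frequency $1/(2M)$ is exposed, and $E(1/(2M))\le\pi^2\sigma^2/(4M^2)$. Lemma 8(a) therefore gives $M\le\sigma$ for small $\beta$. By Hoeffding's inequality, the terms of (4) with $x\notin W$ sum to at most $4e^{-2u}$.

For $\lambda\in\mathbb R$, define the tilted pmf $f_\lambda(x)=f(x)e^{\lambda x}/\mathbb Ee^{\lambda S}$. It is the law of the same weighted sum of independent bits, with parameters $p_i=pe^{\lambda\alpha_i}/(q+pe^{\lambda\alpha_i})$. Its Fourier transform $\hat f_\lambda(\theta)=\sum_xf_\lambda(x)e(x\theta)$ satisfies
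$$|\hat f_\lambda(\theta)|\le e^{-2vE(\theta)},\qquad v=\min_{i\in J}p_i(1-p_i).$$
The non-exposed frequencies have measure $2N^{-2/3}$, and on them $|1-e(M\theta)|\le2\pi N^{-2/3}$. By (8), $4\pi N^{-4/3}\le e^{-2u}/\sigma$. Fourier inversion now gives
$$|f_\lambda(x)-f_\lambda(x-M)|\le\frac{e^{-2u}}\sigma+2\int_{\text{exposed}}e^{-2vE(\theta)}\,d\theta. \tag{12}$$

*Degenerate $J$.* Take $\lambda=0$, so that $v=pq$. By Lemmas 8(b) and 9, the right side of (12) is at most $(\beta\sigma)^{-1}e^{-(9/8-o(1))\Lambda}$. Each term of (4) is at most $|f(x)-f(x-M)|$, and $|W|=O(\sigma\sqrt u)$. Hence $I_J\le\beta^{-1}e^{-\Lambda}$ for small $\beta$.

*Non-degenerate $J$.* Every $\theta$ with $\|\theta\|\ge1/(2N)$ now has $E(\theta)\ge(1-o(1))E_0$. For non-resonant $\theta$ this is Lemma 8(a). For resonant $\theta$ it holds because $E(\theta)>\beta k=u/\beta$. In particular $1/(2N)$ is resonant, so $\beta k<\pi^2\sigma^2/(4N^2)$, and
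$$N\sqrt u/\sigma=O(\sqrt\beta). \tag{13}$$

For $|\lambda|\le3\sqrt u/(pq\sigma)$, (13) gives $|\lambda|N=o(1)$, so $p_i=p+o(1)$ uniformly. On this interval the mean of $f_\lambda$ has derivative $(1+o(1))pq\sigma^2$. Each $x\in W$ is therefore the mean of $f_\lambda$ for some $\lambda$ in the interval. Fix such a pair $x,\lambda$.

Put $\xi=\beta^{-1}e^{-(1/2-\epsilon/4)\Lambda}$. We may assume $\xi\le1/2$, since otherwise $I_J\le\ln2\le4\xi^2$, which suffices. As $v=pq+o(1)$, Lemma 9 gives
$$\int_{\|\theta\|\ge1/(2N)}e^{-2vE(\theta)}\,d\theta\le\xi/\sigma. \tag{14}$$

On the remaining arc, substitute $y=\sigma\theta$ in the inversion formula for $f_\lambda(x)$. The integrand is bounded in modulus by $e^{-8vy^2}$. It tends to $e^{-2\pi^2pqy^2}$ by the Lindeberg central limit theorem, because $N/\sigma\to0$. Dominated convergence, applied along an arbitrary sequence of admissible parameters, gives
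$$\sigma\int_{|\theta|<1/(2N)}\hat f_\lambda(\theta)e(-x\theta)\,d\theta=\frac1{\sqrt{2\pi pq}}+o(1).$$
The limit exceeds $3/4$. Together with (14), this gives $f_\lambda(x)\ge1/(4\sigma)$.

Exposed frequencies have $\|\theta\|\ge1/(2N)$, so (12) and (14) give $|f_\lambda(x)-f_\lambda(x-M)|\le3\xi/\sigma$. Also $|\lambda|M\le M/N\le\xi$ by (8). Thus, uniformly for $x\in W$,
$$\frac{f(x-M)}{f(x)}=e^{\lambda M}\frac{f_\lambda(x-M)}{f_\lambda(x)}=1+O(\xi).$$
Inserting this in (4), we obtain $I_J\le O(\xi^2)+4e^{-2u}\le\beta^{-2}e^{-(1-\epsilon)\Lambda}$ for small $\beta$.

The set $J$ was arbitrary, so Proposition 6 follows. ∎

## VI. Optimality of the Uniform Scheme

In this section we prove Theorem 2.

*Proof of (a).* Let $k\le0.4k_*$, so that $\beta\to0$ as $K\to\infty$. Given integer weights, we must find $J$ with $I_J\ge U_k$. Let $k_1$ be a sufficiently large constant depending on $p$. Lemma 10 in Appendix C handles $k<k_1$, so assume $k\ge k_1$.

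If $k$ noise weights equal $\alpha_0$, we choose them. If $k$ noise weights are at most $\alpha_0/2$, we apply Lemma 11 in Appendix C. Otherwise the set $R=\{i\in[K]:\alpha_i\nmid\alpha_0\}$ has more than $K-2k$ elements.

Consider the probability density $w(\theta)=1-\cos2\pi\alpha_0\theta$. For $i\in R$ and $m\ne0$ we have $m\alpha_i\ne\pm\alpha_0$, so $\int w(\theta)e(m\alpha_i\theta)\,d\theta=0$. Hence $\alpha_i\theta$ is uniform modulo 1 under $w$, as it is under Lebesgue measure. With $n(\theta)=\#\{i\in R:\|\alpha_i\theta\|\le0.51\beta\}$, we get
$$\int_{\{w\ge0.01\}}wn\,d\theta\ge\int wn\,d\theta-0.01\int n\,d\theta=0.99\cdot1.02\,\beta|R|\ge k$$
for large $K$. So some $\theta$ has $w(\theta)\ge0.01$ and $n(\theta)\ge k$.

Since $4\pi^2(0.51)^2<10.3$, inequality (6) gives a set $J$ with
$$I_J\ge c_1\exp(-10.3\,pq\,k^3/K^2),$$
where $c_1>0$ depends only on $p$.

By (3), it remains to show that $\ln(c_1k)-10.3\,pq\,k^3/K^2\ge0$. This function of $k$ is concave, so we check the endpoints. At $k=k_1$ it is positive for large $K$, provided $k_1\ge e/c_1$. At $k=0.4k_*$ it is at least $(2/3-0.66)\ln K+\ln c_1$, which is also positive for large $K$. ∎

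*Proof of (b).* For $k\ge0.75k_*$ and large $K$, we have $\Lambda\ge1.387\ln K$ and $k\ge K^{2/3}$. Choose $\beta_0$ so that Propositions 5 and 6 both hold with $\epsilon=0.01$.

Suppose $\beta\le\beta_0$. Then
$$kL(K,k)\le(K^2/k)\,e^{-0.99\Lambda}\le K^{4/3-1.373}\le K^{-0.039}.$$
By (3), this gives $L(K,k)\le K^{-1/30}U_k$ for large $K$. Moreover $\beta^{-2}\le K^{2/3}\le e^{\Lambda/2}$, so the two propositions give $e^{-O(\Lambda)}\le L(K,k)\le e^{-0.49\Lambda}$.

If $\beta>\beta_0$, then $u=\Theta(K)$. Inequality (5) at $z=0$ and monotonicity in $k$ give
$$2p^2q^{k+2}\le L(K,k)\le L(K,\lfloor\beta_0K\rfloor)\le e^{-\Omega(K)},$$
which implies both claims. ∎

## VII. Discussion

### A. Assumptions on the Model

As in [1], we consider one binary marker, exact proportions and an exact observation. The scheme of Section V-B uses very large weights, so it establishes a fundamental limit and is not a laboratory protocol. The lower bounds continue to hold under any restriction on the proportions, including the utility constraint $\alpha_0/\sum_i\alpha_i\ge\kappa$ proposed in [1]. We have not analyzed sequencer noise.

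The coalition in (1) may depend on the proportions. This is appropriate when each noise individual is told their weight before deciding whether to collude. Our lower bounds do not cover a coalition that is fixed before Alice assigns the weights at random.

### B. Concluding Remarks

Theorem 1 can be read as a requirement on trust. For fixed $p$ and $\ln K\ll\ln(1/\delta)\ll K$, leakage $\delta$ requires, and is achievable with,
$$k=(1+o(1))\Big(\frac{3K^2\ln(1/\delta)}{\pi^2p(1-p)}\Big)^{1/3}$$
honest individuals. For a given target, a larger pool needs more honest members, because it gives the laboratory more honest sets to choose from.

Two constants remain undetermined. One is the location of the transition between $0.4k_*$ and $0.75k_*$. The other is the exact exponent when $k/K$ tends to a positive limit.

## References

[1] K. Mazooji, R. Dong, and I. Shomorony, "Private DNA sequencing: Hiding information in discrete noise," arXiv:2101.12124.

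[2] A. Gholami, M. A. Maddah-Ali, and S. A. Motahari, "Private shotgun DNA sequencing," in *Proc. IEEE ISIT*, 2019.

[3] A. Gholami, M. A. Maddah-Ali, and S. A. Motahari, "Private shotgun DNA sequencing: A structured approach," in *Proc. IWCIT*, 2019.

[4] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor, "Our data, ourselves: Privacy via distributed noise generation," in *Proc. EUROCRYPT*, 2006.

[5] A. Beimel, K. Nissim, and E. Omri, "Distributed private data analysis: On simultaneously solving how and what," arXiv:1103.2626.

[6] B. Chor, O. Goldreich, J. Håstad, J. Friedman, S. Rudich, and R. Smolensky, "The bit extraction problem or t-resilient functions," in *Proc. IEEE FOCS*, 1985.

[7] J. Kamp and D. Zuckerman, "Deterministic extractors for bit-fixing sources and exposure-resilient cryptography," *SIAM J. Comput.*, vol. 36, 2007.

[8] D. G. Chapman and H. Robbins, "Minimum variance estimation without regularity assumptions," *Ann. Math. Statist.*, vol. 22, 1951.

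[9] R. J. Duffin and A. C. Schaeffer, "Khintchine's problem in metric Diophantine approximation," *Duke Math. J.*, vol. 8, 1941.

[10] N. Alon and Y. Roichman, "Random Cayley graphs and expanders," *Random Structures Algorithms*, vol. 5, 1994.

[11] G. Halász, "Estimates for the concentration function of combinatorial number theory and probability," *Period. Math. Hungar.*, vol. 8, 1977.

[12] Z. Galil and O. Margalit, "An almost linear-time algorithm for the dense subset-sum problem," *SIAM J. Comput.*, vol. 20, 1991.

[13] H. L. Montgomery, *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*. AMS, 1994.

[14] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, 1953.

## Appendix

### A. Proof of Theorem 3

Rescale so that $\alpha_0=1$. Let $P$ be the product of the first $d$ primes, with $d$ maximal subject to $P\le1/(2\beta)$. If one of these primes divides $k$ noise weights, then leaving those individuals honest reveals $X$. Otherwise, since $d\le\log_2(1/\beta)$, at least $K(1-d\beta)\ge K/2$ noise weights are coprime to $P$.

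Let $\varphi$ be Euler's function. Take $b=2^aP$, with $a\ge0$ maximal subject to $\varphi(b)\le1/(2\beta)$. Then $\varphi(b)>1/(4\beta)$ and $b/\varphi(b)=P/\varphi(P)$. The estimates of Chebyshev and Mertens give $P/\varphi(P)=\Omega(\ln\ln(1/\beta))$. Hence
$$b=\Omega\big(\beta^{-1}\ln\ln(1/\beta)\big),\qquad b\le\beta^{-2}.$$

By the pigeonhole principle, some $k$ noise weights lie in one invertible residue class modulo $b$. Let $J$ index them, let $r$ be the inverse of that class, and take $\theta=r/b$. Then $\|\theta\|\ge1/b$, and $\|\alpha_i\theta\|=1/b$ for $i\in J$. By (6),
$$-\ln I_J\le O\Big(\ln\frac1\beta+\frac u{(\ln\ln(1/\beta))^2}\Big)=o(u).\qquad∎$$

### B. Proof of Theorem 4

If $m=0$, take $z=0$ in (5). Otherwise order the integer weights so that $\alpha_1\le\dots\le\alpha_K$. Put $t=K-k$, $r=p/q\le1$ and $\tau=m/(84k)$.

Choose $\rho\in(0,1)$ with $\rho^{\alpha_t}=\tau$, and let $z=\rho e(\theta)$. Define
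$$g_i(\theta)=\ln\frac{|1+rz^{\alpha_i}|^2}{1+r\rho^{2\alpha_i}},\qquad\ell(\theta)=\ln|1-z^{\alpha_0}|^2,\qquad\Gamma=\ln\frac{L_\alpha(k)}{2p^2q^{k+2}} .$$
By (5), $\Gamma\ge\ell+\sum_{i\in J}g_i$ for every $\theta$ and every $J$ of size $k$. In particular $\Gamma\ge\ell+\Phi$, where $\Phi=\sum_{i>t}g_i$. The mean value property of harmonic functions gives $\int\ell=0$ and $\int\Phi\ge-r\tau^2k$.

The number of $i\le t$ with $\|\alpha_i\theta\|\le1/8$ has mean $t/4$. It is therefore at least $t/8\ge m$ on a set $\Omega$ of measure $|\Omega|\ge1/7$. For each such $i$, writing $y=r\rho^{\alpha_i}\in[r\tau,1]$, we have
$$g_i\ge\ln\frac{1+\sqrt2\,y}{1+y}\ge\frac{(\sqrt2-1)y}{1+\sqrt2\,y}\ge\frac{r\tau}6 .$$

For $\theta\in\Omega$, form $J$ from $m$ of these indices and the $k-m$ indices $i>t$ with the largest $g_i$. Put $a=k/(k-m)\in[1,2]$. Then $\Gamma\ge\ell+\Phi/a+r\tau m/6$, so
$$a\Gamma\ge a\ell+\Phi+r\tau m/6\qquad\text{on }\Omega .$$

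Integrate this over $\Omega$, integrate $\Gamma\ge\ell+\Phi$ over the complement, and add. Since $\ell\le\ln4$ and $\int\ell=0$, we have $\int_\Omega\ell\ge-\ln4$. Thus
$$\big(1+(a-1)|\Omega|\big)\Gamma\ge\frac{r\tau m}{42}-r\tau^2k-\ln4=\frac{rm^2}{7056k}-\ln4 .$$
The factor on the left lies in $[1,2]$. Hence $\Gamma\ge rm^2/(14112k)-\ln4$, and the theorem follows because $r\ge p$. ∎

### C. Auxiliary Lemmas

**Lemma 10.** *If $K\ge k3^k$, then $L(K,k)=U_k$.*

*Proof.* Suppose the noise weights take more than $3^k$ distinct values. Choose $k$ of them in turn, so that none is a $\{-1,0,1\}$-combination of $\alpha_0$ and those chosen earlier. The resulting $k+1$ weights have distinct subset sums, so $Y_J$ determines $X$.

Otherwise some $k$ noise weights have a common value $a$. For these, $I_J=I(X;cX+B_k)$ with $c=\alpha_0/a$. If $c$ is not an integer, then $X$ is again determined.

If $c$ is an integer, we use Blackwell's theorem [14]: if one experiment with two hypotheses attains at least the power of another at every test size, then the second is a garbling of the first. The likelihood ratio of $B_k+1$ to $B_k$ is increasing, so the optimal tests between them are randomized threshold tests. Applied to $B_k$ versus $B_k+c$, these tests have the same size and at least the same power. Data processing then gives $I_J\ge U_k$.

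So every scheme leaks at least $U_k$, and the uniform scheme attains this value. ∎

**Lemma 11.** *If $|J|=k\ge\max(8,4/(pq))$ and $\alpha_i\le\alpha_0/2$ for all $i\in J$, then $I_J\ge U_k$.*

*Proof.* Rescale so that $\alpha_0=1$. Then $\operatorname{Var}Y_J\le V:=pq(1+k/4)$, and $V\ge1$. The inequality $e^y\le1+y+\frac34y^2$ for $|y|\le1$ gives
$$\ln\mathbb Ee^{\lambda(Y_J-\mathbb EY_J)}\le\tfrac34\lambda^2V\qquad(|\lambda|\le1).$$
The Donsker–Varadhan inequality, with $\lambda=2(x-p)/(3V)$, now yields
$$D(P_{Y_J|X=x}\,\|\,P_{Y_J})\ge\lambda(x-p)-\tfrac34\lambda^2V=\frac{(x-p)^2}{3V}.$$
Averaging over $X$ and using (3), we obtain
$$I_J\ge\frac4{3(k+4)}\ge\frac1{k+1}\ge U_k.\qquad∎$$
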